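# A Converse Passivity Theorem for Stochastic Systems with Nonvanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive plant is stable in feedback with any passive environment. We determine what remains of this guarantee for lossless environments when the noise does not vanish. The plants are input-affine diffusions that satisfy a Lyapunov condition for bounded inputs, converge in distribution when unforced, and have a nontrivial port. Every such plant is destabilized by some lossless load. For lossless loads that preserve volume, we prove an exact alternative. Either the plant has a temperature, in the sense that it keeps every such load in its Gibbs distribution, or one of these loads gains energy at a linear rate, almost surely and from every initial state. For observable plants, the first case is equivalent to a single fluctuation–dissipation identity. If some scalar output has no atoms at positive times, the destabilizing load can be taken to be a canonical Hamiltonian system with a constant input matrix, whose energy diverges with high probability from suitable initial densities. The criterion is made explicit for linear systems and for a mass with nonlinear friction.

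## 1. Introduction

A controlled system often works against an environment whose model is unknown. Passivity [19] gives a guarantee in this situation, since a passive plant remains stable in feedback with any passive environment. The guarantee also characterizes passivity. Colgate and Hogan [4] proved this converse for linear single-port systems, and further deterministic versions are due to Stramigioli [17] and to Khong and van der Schaft [11]. Florchinger [9] carried passivity over to Itô equations.

Fang and Gao [7] showed that stochastic passivity with a radially unbounded Lyapunov function is lost when the noise does not vanish at the desired state. They proposed stochastic weak passivity, which requires the dissipation inequality only outside a ball, and they described stability through an invariant measure. Their theorems concern proportional controllers. The notion has since been used for energy shaping [5], and other notions of stochastic passivity are characterized in [1]. These works leave a basic question open. *Which plants with nonvanishing noise keep an invariant measure whatever lossless environment they are connected to?*

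We answer this question for input-affine plants that satisfy a Lyapunov condition, converge in distribution when unforced, and have a nontrivial port. The noise may be degenerate.

1. No such plant tolerates all lossless loads (Theorem 1).
2. The plant tolerates all volume-preserving lossless loads if and only if it keeps each of them in its Gibbs distribution at one common temperature (Theorem 2).
3. For an observable plant, this is equivalent to a fluctuation–dissipation identity (Theorem 3). If the unforced plant has a smooth invariant density proportional to $e^{-\beta S}$, where $1/\beta$ is the temperature, and the input fields $g_j$ are smooth, the identity reads
$$y_j=g_j\cdot\nabla S-\beta^{-1}\operatorname{div}g_j .$$
4. If some scalar output has no atoms at positive times, canonical Hamiltonian loads already detect every failure (Theorem 4).

Weak passivity alone therefore gives no such guarantee. For example, the strictly weakly passive plant $dx=(-x-x^3+u)\,dt+d\omega$, $y=x$, drives a suitable Hamiltonian load to infinite energy.

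The closest earlier work comes from thermodynamics. That a fluctuation–dissipation relation produces Gibbs distributions is classical, and our contribution is the converse. Brockett and Willems [3] gave a criterion for assigning a temperature to a linear stochastic system. Wyatt and Coram [20] imposed thermodynamic requirements, including Gibbs equilibrium, as tests of noise models. Here Gibbs equilibrium is deduced from stability. Pusz and Woronowicz [15] derived equilibrium from complete passivity for closed quantum systems, using many copies and arbitrary cyclic perturbations. We have one dissipative plant, accessible only through its port.

Our destabilizing loads borrow the idea of Brillouin's rectifier [2] and of Feynman's ratchet lifting a weight [8]. Nonthermal noise is known to drive ratchets in many models [12, 16], with exceptions for particular families [13], and Hairer [10] proved that a specific oscillator model has no invariant measure. To our knowledge, no earlier theorem produces a destabilizing load for every nonthermal plant in a general nonlinear class.

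Section 2 fixes the assumptions and gives two estimates. Section 3 proves the loss of the passivity theorem and formulates the problem. Section 4 contains the converse theorems and their Hamiltonian refinement. Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries of stochastic systems and lossless loads

The plant is the Itô system
$$dx=\big(f(x)+g(x)u\big)\,dt+h(x)\,d\omega,\qquad y=s(x),\tag{2.1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $\omega$ is a standard Wiener process for a filtration $(\mathcal F_t)$. The maps $f,g,h$ are locally Lipschitz and $s$ is $C^2$. Let $\mathcal L_0$ be the generator for $u=0$, and put $G_j=g_j\cdot\nabla$, where $g_j$ is the $j$th column of $g$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\mathrm E^{\bar u}_\lambda$ for expectation under a constant input $\bar u$ and an initial law or point $\lambda$.

The following assumptions are in force throughout Sections 2–4.

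- **(A1)** There is a radially unbounded $C^2$ function $V\ge1$ such that, for each $r>0$ and some $c_r,C_r>0$,
$$\mathcal L_0V+\sum_j u_jG_jV\le C_r-c_rV\quad\text{whenever }|u|\le r.$$
Moreover, $|s|^2+|\mathcal L_0s|+\sum_j|G_js|\le CV^{1/2}$.
- **(A2)** There is a probability measure $\rho$ such that $\mathrm E^0_x\phi(x_t)\to\rho(\phi)$, locally uniformly in $x$, for every bounded continuous $\phi$.
- **(A3)** $\rho(|s|^2)>0$, and $\mathrm E^{\bar u}_\rho y_t\ne\rho(s)$ for some $\bar u$ and $t$.

Assumption (A3) excludes a port that is silent or whose mean output ignores the input.

**Remark 1.** Suppose the plant is strictly state stochastic weak passive in the sense of [7], with a positive definite quadratic storage function $S$. Suppose that $h$ is bounded, $s$ has linear growth, and $f,g,\nabla s,\nabla^2s$ have polynomial growth. Then (A1) holds with $V=(1+S)^k$ for large $k$. If $hh^\top$ is everywhere nonsingular, (A2) follows from the Foster–Lyapunov criterion [14].

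For a progressively measurable input bounded by $r$, (A1) rules out explosion and gives
$$\mathrm E[V(x_{t_0+t})\mid\mathcal F_{t_0}]\le e^{-c_rt}V(x_{t_0})+\frac{C_r}{c_r},\qquad
\mathrm P\Big(\sup_{t\le T}V(x_t)\ge R\Big)\le\frac{\mathrm EV(x_0)+C_rT}{R}.\tag{2.2}$$
Call a continuous function *moderate* if its modulus is at most a multiple of $V^{1/2}$. By (2.2), moderate functions are uniformly integrable along solutions. Dynkin's formula therefore holds whenever a $C^2$ function and its image under the generator are moderate. The measure $\rho$ is the only invariant probability measure of the unforced plant, and it satisfies $\rho(V)<\infty$ and $\rho(\mathcal L_0s)=0$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Circles of other lengths are identified with $\mathbb T$ by scaling.

**Definition 1 (Controller and Load).** A *controller* on $Z=\mathbb T^{d}\times\mathbb R^{l}$ is a smooth system
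$$\dot z=a(z)+b(z)y,\qquad u=F(z).\tag{2.3}$$
We call $F$ its force. The controller is a *lossless load*, or simply a *load*, if there is a smooth energy $H$ with compact sublevel sets such that
$$a\cdot\nabla H=0,\qquad F=-b^\top\nabla H,\qquad \int_Z(1+|F|)e^{-\beta H}dz<\infty\quad\text{for all }\beta>0.$$
A load *runs away* if $\liminf_{t\to\infty}H(z_t)/t>0$ almost surely, from every initial state of the loop (2.1), (2.3).

A load obeys $\dot H=-u^\top y$, so all the energy it gains comes from the plant. If it runs away, the loop has no invariant probability measure. When the state space is a torus $M$, we write $w$ in place of $z$.

**Lemma 1 (Continuity).** *Let $(a_i,b_i,F_i)$ be finitely many controllers on a torus. For each $k$, couple the plant on $[0,T]$ to*
$$\dot w=\sum_i\chi_i^k(t)\big(a_i(w)+b_i(w)y\big)+\Delta_1^k,\qquad u=\sum_i\chi_i^k(t)F_i(w)+\Delta_2^k .$$
*Assume that the $\chi_i^k$ are deterministic and uniformly bounded, with $\int_0^t\chi_i^k\to\int_0^t\chi_i$ for all $t$. Assume that the errors are progressively measurable, with $|\Delta_1^k|\le\epsilon_k(1+|y|)$, $|\Delta_2^k|\le\epsilon_k$ and $\epsilon_k\to0$.*

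*If the initial states converge, then the solutions converge in probability, uniformly on $[0,T]$, to the solution with profiles $\chi_i$ and no errors. Expectations of moderate functions converge uniformly in $t$, and $\mathrm E\int_0^Tu^\top y\,dt$ converges. The convergence of these expectations is uniform over compact sets of initial states. It also holds for initial laws that converge weakly with bounded $V$-moments.*

*Proof.* By (2.2), we may stop both processes when one of them leaves a large compact set. Their difference then consists of the initial difference, terms with Lipschitz coefficients, an error $O(\epsilon_k)$, and integrals $\int_0^t(\chi_i^k-\chi_i)\Phi_i\,dt'$, where $\Phi_i$ is a continuous function of the limit solution. These integrals are bounded and tend to zero uniformly in $t$, path by path. The inequalities of Doob and Gronwall give the first assertion. The others follow by uniform integrability and a subsequence argument. ∎

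**Lemma 2 (Linear Growth).** *Given $r,c>0$, there is a compact set $K\subset\mathbb R^n$ with the following property. Let $x_0$ be deterministic, let the input $u$ and an $\mathbb R^m$-valued process $v$ be progressively measurable and bounded by $r$, and let $T\ge1$. Put $D_k=\int_{kT}^{(k+1)T}v^\top y\,dt$. If $\mathrm E[D_k\mid\mathcal F_{kT}]\ge cT$ on $\{x_{kT}\in K\}$ for every $k$, then*
$$\liminf_{t\to\infty}\frac1t\int_0^tv^\top y\,dt'\ge\frac c2\quad\text{a.s.}$$

*Proof.* Put $X_k=V(x_{kT})^{1/2}$. By (2.2), the variables $X_k$ and $\bar D_k=\int_{kT}^{(k+1)T}|v^\top y|\,dt$ are bounded in $L^2$, and
$$\mathrm E[X_{k+1}\mid\mathcal F_{kT}]\le e^{-c_r/2}X_k+(C_r/c_r)^{1/2},\qquad \mathrm E[\bar D_k\mid\mathcal F_{kT}]\le C'TX_k^{1/2}.$$
The strong law for martingales gives $\limsup_N N^{-1}\sum_{k<N}X_k\le C''$ almost surely. The constants $C',C''$ depend only on $r$ and the plant.

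Take $R=2(c+C')C''/c$ and $K=\{V\le R^4\}$. Outside $K$ we have $1\le X_k^{1/2}\le X_k/R$. Hence, in all cases,
$$\mathrm E[D_k\mid\mathcal F_{kT}]\ge T\big(c-(c+C')X_k/R\big).$$
The strong law now gives the claim along multiples of $T$. Intermediate times are covered because $\bar D_k/k\to0$ almost surely. ∎

## 3. Loss of the passivity theorem and problem setting

### 3.1. Loss of the passivity theorem

Consider a controller on a torus $M$, and a nonempty closed set $M_0\subset M$ that $w$ cannot leave. Unless stated otherwise, $M_0=M$. The loop is Feller. By (2.2), its invariant probability measures on $\mathbb R^n\times M_0$ have uniformly bounded $V$-moments and form a nonempty, convex, weakly compact set $\mathcal I$.

**Definition 2 (Bias).** The controller is *unbiased* if some $\mu\in\mathcal I$ satisfies $\mu\big(s(x)\psi(w)\big)=0$ for all $\psi\in C(M)$. Otherwise it is *biased*.

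**Lemma 3.** *Let $v:M\to\mathbb R^m$ be continuous, with $\mu(v^\top s)>0$ for all $\mu\in\mathcal I$. Then there is $c>0$ such that, for every compact $K$ and all sufficiently large $T$,*
$$\mathrm E_{x,w}\int_0^Tv(w_t)^\top y_t\,dt\ge2cT\qquad\text{on }K\times M_0.$$

*Proof.* Let $3c=\min_{\mu\in\mathcal I}\mu(v^\top s)$. Suppose the inequality fails along times $T_k\to\infty$ and initial states in $K\times M_0$. The corresponding time-averaged laws have bounded $V$-moments. Any limit point $\mu$ is invariant and satisfies $\mu(v^\top s)\le2c$, a contradiction. ∎

**Proposition 1 (Ratchet).** *Let a load $(a,b,F)$ with energy $H$ on a torus $M$ be biased. There is a smooth $v:M\to\mathbb R^m$ such that the following hold for all small $\delta>0$.*

1. *The load on $M\times\mathbb R$ given by*
$$\dot w=a(w)+b(w)y,\qquad\dot\zeta=v(w)^\top y,\qquad\text{with energy }H(w)+\delta\sqrt{1+\zeta^2},\tag{3.1}$$
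*has bounded force and runs away.*
2. *The controller $(a,b,F-\delta v)$ satisfies $\mu(-u^\top y)>0$ for every invariant probability measure $\mu$ of its loop.*

*Proof.* The functionals $v\mapsto\mu(v^\top s)$, $\mu\in\mathcal I$, form a weak\* compact convex subset of $C(M;\mathbb R^m)^*$ that does not contain zero. By the Hahn–Banach theorem and uniform approximation, there is a smooth $v$ with $\mu(v^\top s)>0$ on $\mathcal I$.

Fix $r>\sup|F|$ and scale $v$ so that $|v|\le r$. Choose $c$ by Lemma 3, then $K$ by Lemma 2, and then $T\ge1$ by Lemma 3. In both 1 and 2, the input differs from $F(w)$ by at most $\delta r$. For small $\delta$ it is bounded by $r$, and Lemma 1 gives $\mathrm E\int_0^Tv^\top y\,dt\ge cT$ whenever $x_0\in K$, uniformly in the other coordinates. By the Markov property and Lemma 2,
$$\liminf_{t\to\infty}\frac1t\int_0^tv^\top y\,dt'\ge\frac c2$$
almost surely, from every initial state.

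In case 1 this integral equals $\zeta_t-\zeta_0$, which proves the claim. In case 2,
$$-\int_0^tu^\top y\,dt'=H(w_t)-H(w_0)+\delta\int_0^tv^\top y\,dt',$$
so Birkhoff's theorem gives $\mu(-u^\top y)\ge\delta c/2$. ∎

**Theorem 1 (Loss of the Passivity Theorem).** *Under (A1)–(A3), there is a lossless load on $\mathbb T\times\mathbb R$, with arbitrarily small force, that runs away.*

*Proof.* Choose $j$ with $\rho(s_j^2)>0$, and consider the load $\dot w=-\sin w+y_j$ with $H=0$ and $u=0$. Suppose that an invariant measure $\mu$ makes it unbiased. Stationarity of $\cos w$ gives
$$0=\mu(\sin^2w)-\mu(s_j\sin w)=\mu(\sin^2w).$$
The stationary solution therefore has constant $w$, and so $y_j\equiv0$. This is impossible because the $x$-marginal of $\mu$ is $\rho$. Hence the load is biased, and Proposition 1 applies. ∎

### 3.2. Problem setting

The load in Theorem 1 contracts volume without spending energy, as an ideal rectifier does. Liouville's theorem forbids this for a Hamiltonian system, which suggests the following two classes.

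**Definition 3 (Liouville and Hamiltonian Loads).** A load is a *Liouville load* if $a$ and the columns $b_j$ of $b$ are divergence free. It is a *Hamiltonian load* if $Z$ is an even-dimensional Euclidean space and
$$\dot z=J\nabla H(z)+By,\qquad u=-B^\top\nabla H(z),$$
where $J$ is the standard symplectic matrix and $B$ is constant.

Every Hamiltonian load is a Liouville load, and the construction (3.1) preserves the Liouville property. Our problem is to characterize the plants that are stable with every load in these classes.

## 4. Thermal passivity theory

### 4.1. Basic concepts

The *Gibbs measure* of a load is the probability measure $\nu_\beta\propto e^{-\beta H}dz$. On a torus it is defined for every real $\beta$.

**Definition 4 (Thermal Passivity).** The plant is *thermally passive* at inverse temperature $\beta>0$ if the following holds for every Liouville load. The loop started from $\rho\otimes\nu_\beta$ has a global solution, and $(y_t,z_t)$ has the law $(s_*\rho)\otimes\nu_\beta$ for every $t\ge0$.

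**Remark 2.** Thermal passivity also controls other initial laws. If the initial law has density $\varrho$ with respect to $\rho\otimes\nu_\beta$, then for every $N>0$,
$$\sup_t\mathrm P\big(H(z_t)>R\big)\le N\nu_\beta(H>R)+(\rho\otimes\nu_\beta)\big(\varrho\mathbf 1_{\varrho>N}\big).$$
Thus the load is bounded in probability.

Two further conditions will be used only where stated. The first is the notion of observability from nonlinear filtering [18].

- **(O)** Distinct initial laws of the unforced plant give distinct laws of the process $(y_t)_{t\ge0}$.
- **(N)** There is $\ell\in\mathbb R^m$ such that, for the unforced plant started at any point, the law of $\ell^\top y_t$ has no atoms for any $t>0$.

Finally, an *engine* is a controller on a torus, not necessarily lossless, such that $a$ and the $b_j$ are divergence free and $\mu(-u^\top y)>0$ for all $\mu\in\mathcal I$. By Proposition 1, a biased Liouville load on a torus yields both a runaway Liouville load and an engine.

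### 4.2. Properties of invariant measures

We now examine what the absence of bias implies. A *stroke* on a torus $M$ is a finite succession of controllers on $M$, each run for a fixed time. A *rest* is a time interval in which $\dot w=0$ and $u=0$.

Given strokes $\mathsf S_1,\dots,\mathsf S_N$, we define a controller $\mathsf C_k$ by adding a periodic clock $\dot\theta=1$. In one period it runs the strokes in order, each preceded by a rest of length $k$. To make it smooth, multiply the data $(a,b,F)$ of each constituent by a smooth $[0,1]$-valued function of $\theta$. This function is supported in the constituent's time slot and equals one except within $1/k$ of its ends. If all constituents are Liouville loads with the same energy $H(w)$, then so is $\mathsf C_k$.

**Lemma 4 (Long Rests).** *Let $\mu_k$ be an invariant probability measure of the loop with $\mathsf C_k$. Its conditional laws $\mu_{k,\theta}$ given the clock can be chosen to be the laws of a solution that is periodic in distribution. Let $\theta_i$ denote the starting time of $\mathsf S_i$. Along a subsequence, there are probability measures $\lambda_i$ on $M$ such that*
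$$\mu_{k,\theta_i+t}(\phi)\longrightarrow\mathrm E^{\mathsf S_i}_{\rho\otimes\lambda_i}\phi(x_t,w_t)$$
*for every moderate $\phi$, uniformly over the duration of $\mathsf S_i$.*

*Proof.* The clock marginal is uniform. For each $t$ and almost every $\theta$, the dynamics carries $\mu_{k,\theta}$ to $\mu_{k,\theta+t}$. By Fubini's theorem, for some $\theta$ this holds both for almost every $t$ and for $t$ equal to the period. The solution started from this $\mu_{k,\theta}$ gives the required version. Periodicity and (2.2) bound $\mu_{k,\theta}(V)$ uniformly in $k$ and $\theta$.

The state $w$ is frozen during a rest. By tightness and (A2), for bounded continuous $\phi(x)$ and $\psi(w)$,
$$\mu_{k,\theta_i}(\phi\psi)=\int\mathrm E_x^0[\phi(x_k)]\,\psi(w)\,d\mu_{k,\theta_i-k}=\rho(\phi)\,\mu_{k,\theta_i}(\psi)+o(1).$$
Thus $\mu_{k,\theta_i}\to\rho\otimes\lambda_i$ along a subsequence. Lemma 1 completes the proof. ∎

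**Proposition 2 (Absence of Bias Forces the Gibbs Law).** *Suppose every Liouville load on a torus is unbiased. Fix $j$ with $\rho(s_j^2)>0$, and put*
$$\beta=\rho(G_js_j)/\rho(s_j^2).\tag{4.1}$$
*Then $\rho(s)=0$. For every Liouville load on a torus, the loop started from $\rho\otimes\nu_\beta$ satisfies $(y_t,w_t)\sim(s_*\rho)\otimes\nu_\beta$ for all $t$. Under (O), it satisfies $(x_t,w_t)\sim\rho\otimes\nu_\beta$.*

*Proof.* The idle load $a=b=0$ is unbiased, so $\rho(s)=0$.

*Step 1: the law of the load.* Fix an energy $H$ on $M=\mathbb T^d$, and a stroke $\mathsf S$ made of Liouville loads with this energy. We claim that $w_t\sim\nu_\beta$ throughout $\mathsf S$ when it is started from $\rho\otimes\nu_\beta$.

For $i=1,\dots,d$, let $\mathsf S_i$ run the load
$$\dot w=y_j\,\mathbf e_i,\qquad u=-(\partial_iH)\,\mathbf e_j$$
for unit time, where the $\mathbf e$'s are coordinate vectors. Put $\mathsf S_{d+1}=\mathsf S$.

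By hypothesis, $\mathsf C_k$ has an invariant measure with $\mu_{k,\theta}(s\psi)=0$ for all $\psi\in C(M)$. This holds for almost every $\theta$, and hence for every $\theta$ by continuity. Since $a=0$ during the rests and the first $d$ strokes, the law of $w$ does not change there. The measures in Lemma 4 therefore coincide, say $\lambda_i=\lambda$. Moreover, in each of the $d+1$ strokes started from $\rho\otimes\lambda$,
$$\mathrm E[y_t\,\psi(w_t)]=0\qquad\text{for all }t\text{ and }\psi.\tag{4.2}$$

Differentiate the $j$th component of (4.2) at $t=0$ in the stroke $\mathsf S_i$, for smooth $\psi$. Using $\rho(\mathcal L_0s_j)=0$, we obtain
$$\rho(s_j^2)\,\lambda(\partial_i\psi)-\rho(G_js_j)\,\lambda(\psi\,\partial_iH)=0.\tag{4.3}$$
With $\psi=e^{\beta H}\varphi$, this says that $\lambda(e^{\beta H}\partial_i\varphi)=0$ for all $i$ and all smooth $\varphi$. Hence $e^{\beta H}\lambda$ is translation invariant, and $\lambda=\nu_\beta$.

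In the stroke $\mathsf S$, (4.2) gives $\frac d{dt}\mathrm E\psi(w_t)=\mathrm E[a\cdot\nabla\psi(w_t)]$. The law of $w_t$ is therefore transported by the flows of the successive fields $a$. These flows preserve volume and $H$, which proves the claim.

*Step 2: independence.* Fix a Liouville load $(a,b,F)$ on $M$, a time $t$, and a compactly supported step function $\gamma:[0,\infty)\to\mathbb R^m$. Add an angle $\alpha$ on which the energy does not depend, and let $\kappa(\alpha)$ be smooth. Consider the stroke that first runs
$$\dot w=\kappa(\alpha)(a+by),\qquad\dot\alpha=0,\qquad u=\kappa(\alpha)F$$
for time $t$, and then runs $\dot w=0$, $\dot\alpha=\gamma(\cdot-t)^\top y$, $u=0$. All its constituents are Liouville loads with energy $H$.

Start with $(x,w)\sim\rho\otimes\nu_\beta$ and an independent uniform $\alpha$. By Step 1, the final angle is uniform and independent of $w_t$, so $\mathrm E[\psi(w_t)e^{\mathrm i\alpha_{\rm final}}]=0$. Put
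$$\phi_\gamma(x)=\mathrm E_x^0\exp\Big(\mathrm i\int\gamma^\top y\,dt'\Big),$$
and let $\Gamma(c)$ be the value of $\mathrm E[\psi(w_t)\phi_\gamma(x_t)]$ when $\kappa$ is the constant $c$. Conditioning on the initial angle gives
$$\int_0^{2\pi}e^{\mathrm i\alpha}\,\Gamma(\kappa(\alpha))\,d\alpha=0.$$
Let $\kappa$ agree with the indicator of $(0,\pi)$ outside a set of arbitrarily small measure. Since $\Gamma$ is bounded, we get $\Gamma(1)=\Gamma(0)$. For the original loop, this means
$$\mathrm E[\psi(w_t)\phi_\gamma(x_t)]=\nu_\beta(\psi)\,\rho(\phi_\gamma).$$

Take $\psi\ge0$ with $\nu_\beta(\psi)=1$. Since $\gamma$ is arbitrary, the initial laws $\mathrm E[\psi(w_t);\,x_t\in\cdot\,]$ and $\rho$ produce the same law of the unforced output process. In particular, they have the same image under $s$. Under (O), they are equal. ∎

**Lemma 5 (Sign of the Temperature).** *Under the hypothesis of Proposition 2, $\beta\ne0$. If $\beta<0$, there exist a runaway Liouville load with bounded force and an engine.*

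*Proof.* Suppose $\beta=0$. Apply Proposition 2 to the load on $\mathbb T$ with
$$H=\Lambda\sin w,\qquad \dot w=-\bar u^\top y/\Lambda,\qquad u=\bar u\cos w.$$
Letting $\Lambda\to\infty$ in $\mathrm E[y_t\psi(w_t)]=0$ and using Lemma 1, we get $\int\psi(w)\,\mathrm E_\rho^{\bar u\cos w}[y_t]\,dw=0$ for all $\psi$. By continuity at $w=0$, $\mathrm E^{\bar u}_\rho y_t=0=\rho(s)$ for all $\bar u$ and $t$. This contradicts (A3).

Suppose $\beta<0$. The controller $\dot w=y_j\cos^2w$, $u=-\mathbf e_j\sin w$ leaves $M_0=[-\pi/2,\pi/2]$ invariant. Its mean absorbed power $P(t,w)=\mathrm E_{\rho\otimes\delta_w}[s_j(x_t)\sin w_t]$ satisfies
$$P(0,w)=0,\qquad\partial_tP(0,w)=\rho(s_j^2)\,(\cos^3w-\beta\sin^2w)>0\quad\text{on }M_0.$$
Since $\partial_tP$ is continuous, $\int_0^\tau P(t,w)\,dt>0$ on $M_0$ for some $\tau>0$.

Use this controller as a single stroke of length $\tau$. By Lemma 4, for large $k$, every invariant probability measure of the loop with $\mathsf C_k$ carried by $\{w\in M_0\}$ has $\mu(-u^\top y)>0$. By Lemmas 2 and 3, $-\int_0^tu^\top y\,dt'$ grows at least linearly, almost surely, from every initial state with $w\in M_0$.

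In the coordinate $\zeta=\tan w$, this controller is the Liouville load $\dot\theta=1$, $\dot\zeta=\chi(\theta)y_j$ with energy $\sqrt{1+\zeta^2}$, where $\chi$ is the profile of the time slot. That load runs away. The restriction of $\mathsf C_k$ to $w=\pi/2$ is an engine on the clock circle. ∎

**Lemma 6 (Noncompact Loads).** *Let $\beta>0$. Suppose that, for every Liouville load on a torus, the law of $(y_t,w_t)$ is constant in time when the loop starts from $\rho\otimes\nu_\beta$. Then the plant is thermally passive at $\beta$. If the same hypothesis holds for $(x_t,w_t)$, then $\rho\otimes\nu_\beta$ is invariant for every Liouville load.*

*Proof.* Fix a Liouville load on $Z=\mathbb T^d\times\mathbb R^l$, and put $\Omega_k=\{H\le k\}$. Choose $L$ with $\Omega_{k+2}\subset\mathbb T^d\times(-L,L)^l$. We construct a Liouville load on the torus $Z_k=\mathbb T^d\times(\mathbb R/4L\mathbb Z)^l$ that agrees with the given one on $\Omega_k$.

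- Replace $a$ by $\chi(H)a$, where $\chi$ equals one below $k$ and zero above $k+1$.
- By de Rham's theorem, $b_j$ is a constant field plus the divergence of a smooth skew-symmetric matrix field. Multiply that matrix field by a cutoff equal to one on $[-L,L]^l$ and supported in $(-2L,2L)^l$.
- Replace $H$ by a smooth function of $H$ that equals $H$ on $\Omega_{k+1}$, is at least $H$ on $\Omega_{k+2}$, and equals a constant $\Lambda$ elsewhere. Take $\Lambda$ so large that $e^{-\beta\Lambda}\operatorname{vol}Z_k\le1/k$.

The Gibbs measures $\nu^k$ of these loads converge to $\nu_\beta$ in total variation. Couple the two loops with the same noise and with initial states that agree with probability $1-o(1)$. On this event they agree until the first time $\tau_k$ at which $H\ge k$. The input is bounded before $\tau_k$, so no explosion occurs before then.

Since $|\dot H|\le|F||y|$, Markov's inequality and the hypothesis give
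$$\mathrm P(\tau_k\le t)\le o(1)+\nu_\beta(H\ge k/2)+\frac{2t}k\,\rho(|s|)\,\nu^k\big(\mathbf 1_{\Omega_k}|F|\big)\longrightarrow0.$$
The original solution is therefore global, and its law at time $t$ is the limit in total variation of the laws of the truncated loops. ∎

### 4.3. Converse passivity theorems

**Theorem 2 (Converse Passivity Theorem 1).** *Under (A1)–(A3), the following are equivalent.*

1. *The loop with every Liouville load of bounded force has an invariant probability measure.*
2. *No Liouville load of bounded force runs away.*
3. *The plant is thermally passive at some $\beta>0$.*

*In that case $\beta$ is unique, and it is given by (4.1) for every $j$ with $\rho(s_j^2)>0$. If these conditions fail, an engine exists.*

*Proof.* Clearly 1 implies 2.

Suppose 3 fails. If some Liouville load on a torus is biased, Proposition 1 gives a runaway Liouville load of bounded force and an engine. Otherwise Proposition 2 applies. The number (4.1) cannot be positive, since Lemma 6 would then give 3. Lemma 5 therefore gives such a load and an engine. This proves that 2 implies 3, and also the last assertion.

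Suppose 3 holds and the force is bounded. Then the loop is nonexplosive and Feller. Started from $\rho\otimes\nu_\beta$, its laws are tight by Definition 4 and (2.2). The Krylov–Bogoliubov theorem gives 1.

Finally, under these conditions every Liouville load on a torus is unbiased, so $\rho(s)=0$. If the plant is thermally passive at $\beta'$, then (4.2) and (4.3) hold with $\lambda=\nu_{\beta'}$. Taking a nonconstant $H$ shows that $\beta'$ equals (4.1), for any admissible $j$. ∎

Definition 4 refers to all loads. The next theorem replaces it by a condition on the plant alone.

**Theorem 3 (Converse Passivity Theorem 2).** *Assume (A1)–(A3) and let $\beta>0$. If*
$$\rho(G_j\phi)=\beta\,\rho(s_j\phi)\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^n),\ j=1,\dots,m,\tag{4.4}$$
*then the plant is thermally passive at $\beta$, and $\rho\otimes\nu_\beta$ is invariant for every Liouville load. Conversely, under (O), thermal passivity at $\beta$ implies (4.4).*

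*Proof.* For a Liouville load on a torus, integration by parts gives $\nu_\beta(a\cdot\nabla\psi)=0$ and $\nu_\beta(b_j\cdot\nabla\psi)=-\beta\nu_\beta(F_j\psi)$. Also $\rho(\mathcal L_0\phi)=0$. The generator $\mathcal L$ of the loop therefore satisfies
$$(\rho\otimes\nu_\beta)\big(\mathcal L(\phi\psi)\big)=\sum_j\big[\rho(G_j\phi)-\beta\rho(s_j\phi)\big]\,\nu_\beta(F_j\psi).\tag{4.5}$$

We use the following consequence of Echeverría's theorem [6, Theorem 4.9.17]. For a nonexplosive diffusion with locally Lipschitz coefficients, a probability measure $\mu$ is invariant if $\mu(\mathcal L\varphi)=0$ for all $\varphi\in C_c^\infty$. Sums of products $\phi\psi$ approximate such functions in $C^2$, with supports in a fixed compact set. Thus (4.4) makes $\rho\otimes\nu_\beta$ invariant, and Lemma 6 extends this to all Liouville loads.

Conversely, under thermal passivity every Liouville load on a torus is unbiased, by Theorem 2 and Proposition 1. With (O), Proposition 2 shows that $\rho\otimes\nu_\beta$ is invariant, so (4.5) vanishes. Taking $\dot w=y_j$, $H=\sin w$ and $\psi=\cos w$ gives (4.4). ∎

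**Remark 3.** If $\rho\propto e^{-\beta S}dx$, with $S$ and $g$ of class $C^1$, then (4.4) reads $s_j=G_jS-\beta^{-1}\operatorname{div}g_j$. For constant $g$ this is the Kalman–Yakubovich–Popov relation $y=g^\top\nabla S$. The storage function, however, is now prescribed by the invariant density.

**Corollary 1 (Common Temperature).** *Let two plants with independent noises satisfy (A1)–(A3) and (4.4), with constants $\beta_1,\beta_2>0$. Their interconnection through every Liouville load of bounded force has an invariant probability measure if and only if $\beta_1=\beta_2$.*

*Proof.* The pair is a plant satisfying (A1)–(A3), with $V=V_1+V_2$. If $\beta_1=\beta_2$, it satisfies (4.4). Otherwise (4.1) takes two different values, and Theorem 2 shows that the pair is not thermally passive. ∎

The destabilizing loads constructed so far have state-dependent input fields. We now show that, under (N), classical Hamiltonian systems are enough.

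**Theorem 4 (Refined Converse Passivity Theorem).** *Assume (A1)–(A3) and (N), and suppose the plant is not thermally passive. Then there is a Hamiltonian load of bounded force with the following property. For every $\delta>0$, there is a compactly supported, absolutely continuous initial law $\lambda$ of the load such that*
$$\mathrm P_{\rho\otimes\lambda}\Big(\liminf_{t\to\infty}H(z_t)/t>0\Big)\ge1-\delta.$$
*Consequently, under (A1)–(A3) and (N), the plant is thermally passive if and only if every Hamiltonian load is bounded in probability from every initial law $\rho\otimes\lambda$ with $\lambda$ absolutely continuous.*

*Proof.* The last assertion follows from the first and Remark 2. For the first, take an engine $(a,b,F)$ on $M=\mathbb T^d$ from Theorem 2. We imitate it by a Hamiltonian system. The imitation fails in thin layers of momentum space, and we use the plant's own noise to make visits to these layers unlikely.

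Put $y_0=1$, $b_0=a$ and $r=2\sup|F|+1$. In this proof, subscripts on $y$ denote components. Call $-\int_0^Tu^\top y\,dt$ the *work*. Choose $c$ by Lemma 3 with $v=-F$, and then $K$ by Lemma 2. Choose an integer $T$ such that the mean work of the engine is at least $2cT$ on $K\times M$.

*Step 1: splitting into shears.* Each Fourier coefficient of a divergence-free field is orthogonal to its frequency. The orthogonal complement of an integer vector is spanned by integer vectors. Hence the $b_j$, $0\le j\le m$, are uniformly approximated by finite sums
$$\sum_{i:\,j(i)=j}k_i\varphi_i(w),\qquad k_i\in\mathbb Z^d\setminus\{0\},\quad k_i\cdot\nabla\varphi_i=0,$$
where $i$ ranges over $1,\dots,N$ and the $\varphi_i$ are smooth.

Take smooth nonnegative $1$-periodic functions $\chi_0,\dots,\chi_N$ of mean one, with $\chi_0\le2$, supported modulo $1$ in disjoint closed subintervals of $(0,1)$. Replace $\chi_i(t)$ by $\chi_i(Lt)$, where $L$ is an integer. By Lemma 1, for a fine enough approximation and then a large enough $L$, the system
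$$\dot w=\sum_{i=1}^N\chi_i(t)\,y_{j(i)}\,k_i\varphi_i(w),\qquad u=\chi_0(t)F(w)\tag{4.6}$$
has mean work at least $\frac32cT$ on $K\times M$.

We call the supporting intervals of the $\chi_i$, $i\ge1$, *windows*. There are $NLT$ windows in $[0,T]$. Each is immediately preceded by a *gap*, an interval in the same period on which all of $\chi_0,\dots,\chi_N$ vanish.

*Step 2: a random shift.* Let $\kappa>0$. By (2.2), there is a compact $K'$ with $\mathrm P(x_t\notin K')\le\kappa$ for all $t$, all $x_0\in K$ and all inputs bounded by $r$.

Fix a window of $\chi_i$ and times $t_1<t_2$ inside its gap. Start the unforced plant from $x$ at the beginning of the gap. By (N) and the Markov property,
$$Y=\ell^\top y(t_1)\sin\alpha-\ell^\top y(t_2)\cos\alpha$$
has no atoms, for any $x$ and $\alpha$. Its law is weakly continuous in $(x,\alpha)$. By compactness there is $\eta>0$, common to all windows, such that
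$$\mathrm P\big(\operatorname{dist}(\gamma+|k_i|^2Y,\,2\pi\mathbb Z)\le4\eta\big)\le\kappa\qquad(x\in K',\ \alpha,\gamma\in\mathbb R).$$

Choose smooth bumps $\vartheta_1,\vartheta_2\ge0$ of integral one, supported in the gap close to $t_1$ and $t_2$. If the supports are small enough, then $\tilde Y=\int\ell^\top y\,(\vartheta_1\sin\alpha-\vartheta_2\cos\alpha)\,dt$ satisfies, for the same $x,\alpha,\gamma$,
$$\mathrm P\big(\operatorname{dist}(\gamma+|k_i|^2\tilde Y,\,2\pi\mathbb Z)\le3\eta\big)\le2\kappa.\tag{4.7}$$
Make these choices for each window in $(0,1)$ and extend them periodically. Finally, let $\operatorname{saw}$ be a smooth $2\pi$-periodic function with $\operatorname{saw}'=1$ at distance at least $\eta$ from $2\pi\mathbb Z$.

*Step 3: the load.* Take positions $(q,\theta,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^d$ and conjugate momenta $(p,I,\epsilon\xi)$, where $\epsilon>0$ will be small. With $\ell_0=0$, define for $0\le j\le m$
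$$Q_j=\sum_{i:\,j(i)=j}\chi_i(\theta)\operatorname{saw}(k_i\cdot\xi)\,\varphi_i(w)+\ell_j\sum\big[\vartheta_1(\theta)\cos(k_i\cdot w)+\vartheta_2(\theta)\sin(k_i\cdot w)\big].$$
The second sum runs over the windows in $(0,1)$, each with its own $i$, $\vartheta_1$ and $\vartheta_2$.

Let $z'=(q,p,\theta,w,\xi)$ and $\Psi=(1+|z'|^2)^{1/8}$. Let $U$ be smooth, with $U(\mathcal E)=|\mathcal E|$ for $|\mathcal E|\ge1$. Put
$$\mathcal E=I+\epsilon Q_0-\chi_0(\theta)F(w)^\top q,\qquad H=U(\mathcal E)+\epsilon^2\Psi,\qquad\tilde p_j=p_j+\epsilon Q_j.$$
Writing $X_\varphi$ for the Hamiltonian vector field of $\varphi$, consider
$$\dot z=X_H+\sum_{j=1}^my_jX_{\tilde p_j},\qquad u_j=-X_{\tilde p_j}H.\tag{4.8}$$

For $j\ge1$, the $\theta$-support of $Q_j$ is disjoint from those of $Q_0$ and $\chi_0$. Therefore
$$u_j=U'(\mathcal E)\big(\chi_0F_j+\epsilon\,\partial_\theta Q_j\big)-\epsilon^2X_{\tilde p_j}\Psi,$$
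which is bounded. The change of variables $(I,z')\mapsto(\mathcal E,z')$ preserves volume. It shows that $H$ has compact sublevel sets and that $e^{-\beta H}$ is integrable for every $\beta>0$. Thus (4.8) is a load.

The functions $Q_1,\dots,Q_m$ Poisson commute. Indeed, none depends on $I$, and at each $\theta$ either at most one of them is present or all are independent of $\xi$. The flow of $-\epsilon\sum_{j\ge1}q_jQ_j$ is complete and conserves $q$ and these $Q_j$. Its time-one map $\Xi$ is thus a global canonical transformation with $p_j\circ\Xi=\tilde p_j$. In the coordinates $\Xi(z)$ the fields $X_{\tilde p_j}$ are constant, so (4.8) is a Hamiltonian load. We continue to work in the original coordinates.

*Step 4: the work.* For the moment, replace $U(\mathcal E)$ by $\mathcal E$. Then $\dot\theta=1$ and
$$\begin{aligned}
\dot w&=\sum_{j=0}^my_j\partial_\xi Q_j+O(\epsilon),& u&=\chi_0F+O(\epsilon),\\
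\dot\xi&=-\sum_{j=0}^my_j\partial_wQ_j+\epsilon^{-1}\chi_0\,\partial_w(F^\top q)+O(\epsilon),\qquad& \dot q&=y+O(\epsilon),\qquad\dot p=\chi_0F+O(\epsilon).
\end{aligned}\tag{4.9}$$
The errors are uniform over the whole state space, and $I$ does not occur in these equations. Solutions are global, and $|u|\le r$ for small $\epsilon$.

Start with $x\in K$ and $\theta\in\mathbb Z$, the other coordinates being arbitrary. Say that a window of $\chi_i$ *fails* if $\operatorname{dist}(k_i\cdot\xi,2\pi\mathbb Z)\le2\eta$ at its beginning. In the preceding gap, $u$ and $\dot w$ are $O(\epsilon)$, and
$$\frac d{dt}\,k_i\cdot\xi=|k_i|^2\,\ell^\top y\,\big(\vartheta_1\sin(k_i\cdot w)-\vartheta_2\cos(k_i\cdot w)\big)+O(\epsilon).$$
By (4.7) and Lemma 1, for small $\epsilon$ the conditional probability of failure is at most $3\kappa$ whenever $x\in K'$ at the start of the gap. Hence the probability that some window in $[0,T]$ fails is at most $4\kappa NLT$.

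Inside a window of $\chi_i$ we have $\frac d{dt}k_i\cdot\xi=O(\epsilon)$, because $k_i\cdot\nabla\varphi_i=0$. If the window does not fail and $\epsilon$ is small, then $\operatorname{saw}'(k_i\cdot\xi)=1$ throughout it. So $(w,u)$ obeys (4.6), with errors $O(\epsilon)$, until the first failure.

Define a comparison process that follows the loop until that time and follows (4.6) exactly afterwards. By Lemma 1, its mean work is at least $\frac54cT$ for small $\epsilon$. The two works agree outside an event of probability at most $4\kappa NLT$, and their second moments are bounded in terms of $K$, $T$ and $r$. Choose $\kappa$ small, then make the choices of Step 2, and finally choose $\epsilon$ small. By the Cauchy–Schwarz inequality, the mean work of (4.9) is at least $cT$.

Apply Lemma 2 with $v=-u$, from the first time at which $\theta$ is an integer. It gives $\liminf H(z_t)/t\ge c/2$ almost surely for the modified system, from every initial state.

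*Step 5: restoring $U$.* By (2.2), $\int_0^\infty|y|(1+t)^{-2}dt<\infty$ almost surely, so $\int_0^t|y|\,dt'=O(t^2)$. Then (4.9) gives $|z'_t|=O(t^3)$ and $\Psi(z'_t)=O(t^{3/4})$. Hence $\liminf\mathcal E_t/t\ge c/2$.

In particular, $\inf_t(\mathcal E_t-\mathcal E_0)$ is almost surely finite, and it does not depend on the initial value of $I$. Let $x_0\sim\rho$, and let $z_0'$ be independent and uniform on a cube. Choose $R$ so that this infimum exceeds $-R$ with probability at least $1-\delta$. Let $\mathcal E_0$ be independent and uniform on $[R+1,R+2]$.

With probability at least $1-\delta$, we then have $\mathcal E_t>1$ for all $t$. On this event the modified system coincides with (4.8), which proves the theorem. ∎

## 5. Applications

### 5.1. Application to linear systems

Consider
$$dx=(Ax+Bu)\,dt+\sigma\,d\omega,\qquad y=Cx,\tag{5.1}$$
where $A$ is Hurwitz, $(A,C)$ is observable, $B\ne0$ and $\sigma\ne0$. Let $\Pi$ solve $A\Pi+\Pi A^\top+\sigma\sigma^\top=0$.

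**Theorem 5.** *The plant (5.1) satisfies (A1)–(A3), (O) and (N). It is thermally passive if and only if $B=\beta\,\Pi C^\top$ for some $\beta>0$.*

*Proof.* Assumption (A1) holds with $V=(1+x^\top Px)^2$, where $A^\top P+PA=-I$. Assumption (A2) holds with $\rho=N(0,\Pi)$. By observability, neither $Ce^{At}\sigma$ nor $Ce^{At}B$ vanishes identically. This gives (A3) and, by analyticity in $t$, also (N).

The unforced output is $Ce^{At}x_0$ plus an independent Gaussian process. Gaussian characteristic functions have no zeros, so the output law determines the law of the path $Ce^{At}x_0$, and hence that of $x_0$. This gives (O).

Gaussian integration by parts gives $\rho(x\phi)=\Pi\rho(\nabla\phi)$. Thus (4.4) becomes $(B^\top-\beta C\Pi)\rho(\nabla\phi)=0$. The vectors $\rho(\nabla\phi)$ span $\mathbb R^n$, and Theorem 3 completes the proof. ∎

The linear plants stabilized in [7] have $C=B^\top D$ of full column rank, with $D>0$ and $DA+A^\top D<0$. For them the criterion becomes $\beta\Pi=D^{-1}$, that is,
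$$\beta\,\sigma\sigma^\top=-(AD^{-1}+D^{-1}A^\top).$$
For $n\ge2$ this fails for almost every $\sigma$, and a Hamiltonian load then destabilizes the plant in the sense of Theorem 4.

A single-port example is
$$A=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\qquad B=C^\top=\begin{pmatrix}1\\0\end{pmatrix},\qquad\sigma=\operatorname{diag}(\sigma_1,\sigma_2).$$
Here $\Pi_{12}=(\sigma_1^2-\sigma_2^2)/8$, so the plant is thermally passive exactly when $\sigma_1^2=\sigma_2^2$. Reducing one of two equal noise sources destroys stability against Hamiltonian loads.

### 5.2. Application to a mass with nonlinear friction

Consider a unit mass with velocity $x$,
$$dx=\big(-k(x)+u\big)\,dt+h(x)\,d\omega,\qquad y=x.$$
Let $k$ be smooth and of polynomial growth, with $xk(x)\ge cx^2-C$ for some $c>0$. Let $h$ be smooth, positive and bounded.

Every such plant is strictly state stochastic weak passive with storage function $x^2/2$. Assumptions (A1) and (A2) follow from Remark 1, and (A3) follows from the comparison theorem for scalar equations. Conditions (O) and (N) hold because $y=x$ and the transition laws have densities.

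The invariant density is proportional to $h^{-2}\exp\big(-\int_0^x2k/h^2\big)$, whereas (4.4) requires it to be proportional to $e^{-\beta x^2/2}$. The plant is therefore thermally passive if and only if
$$k(x)=\tfrac12\beta\,x\,h(x)^2-h(x)h'(x)\qquad\text{for some }\beta>0.$$
With additive noise, only linear friction qualifies. Every other friction law in this class, such as $k(x)=x+x^3$, admits a runaway Liouville load and a Hamiltonian load as in Theorem 4.

## 6. Conclusions and future research

For input-affine plants satisfying (A1)–(A3), we have shown that: i) stability against all lossless loads is impossible; ii) stability against all Liouville loads is equivalent to having a temperature; iii) under (O), this is the identity (4.4), and the loop then has an explicit product invariant measure; iv) under (N), Hamiltonian loads give the same criterion.

The stability obtained here is stationarity and boundedness in probability. Convergence to a unique invariant measure cannot hold for all loads, since a load may contain an uncoupled part.

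Several questions remain. The destabilizing loads come from a separation argument, which gives no explicit rate of energy growth, and it would be useful to bound that rate in terms of the defect in (4.4). We do not know whether (N) can be removed from Theorem 4, or whether the Hamiltonian there can be a sum of kinetic and potential energy. Plants with direct feedthrough, input-dependent noise or jumps also remain to be treated.

## References

[1] J. Ackermann, T. Kruse and S. Tappe, Stochastic passivity in stochastic differential equations: a port-Hamiltonian perspective, arXiv:2512.05838.

[2] L. Brillouin, Can the rectifier become a thermodynamical demon?, *Phys. Rev.* 78 (1950), 627–628.

[3] R. W. Brockett and J. C. Willems, Stochastic control and the second law of thermodynamics, *Proc. IEEE Conf. Decision and Control*, 1978.

[4] J. E. Colgate and N. Hogan, Robust control of dynamically interacting systems, *Internat. J. Control* 48 (1988), 65–88.

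[5] F. Cordoni, L. Di Persio and R. Muradore, Weak energy shaping for stochastic controlled port-Hamiltonian systems, arXiv:2202.08689.

[6] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[7] Z. Fang and C. Gao, Stochastic weak passivity based stabilization of stochastic systems with nonvanishing noise, arXiv:1602.07406.

[8] R. P. Feynman, R. B. Leighton and M. Sands, *The Feynman Lectures on Physics*, Vol. I, Chapter 46, Addison-Wesley, 1963.

[9] P. Florchinger, A passive system approach to feedback stabilization of nonlinear control stochastic systems, *SIAM J. Control Optim.* 37 (1999), 1848–1864.

[10] M. Hairer, How hot can a heat bath get?, *Comm. Math. Phys.* 292 (2009), 131–177.

[11] S. Z. Khong and A. van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, arXiv:1707.00148.

[12] M. O. Magnasco, Forced thermal ratchets, *Phys. Rev. Lett.* 71 (1993), 1477–1481.

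[13] J. Metzger, S. Ro and J. Tailleur, Revisiting the ratchet principle: when hidden symmetries prevent steady currents, arXiv:2412.07851.

[14] S. P. Meyn and R. L. Tweedie, Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes, *Adv. Appl. Probab.* 25 (1993), 518–548.

[15] W. Pusz and S. L. Woronowicz, Passive states and KMS states for general quantum systems, *Comm. Math. Phys.* 58 (1978), 273–290.

[16] P. Reimann, Brownian motors: noisy transport far from equilibrium, *Phys. Rep.* 361 (2002), 57–265.

[17] S. Stramigioli, Energy-aware robotics, in *Mathematical Control Theory I*, Lecture Notes in Control and Information Sciences 461, Springer, 2015, 37–50.

[18] R. van Handel, Observability and nonlinear filtering, *Probab. Theory Related Fields* 145 (2009), 35–74.

[19] J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* 45 (1972), 321–351.

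[20] J. L. Wyatt, Jr. and G. J. Coram, *Nonlinear Device Noise Models: Thermodynamic Requirements*, RLE Technical Report 616, MIT, 1997.
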